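# The Rate of ADMM as a Function of Its Penalty: Green Potentials, Universality of the Lasso, and the Cost of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the local linear rate $r(\rho)$ of ADMM can depend on the penalty parameter $\rho$. This curve is usually pictured as a single well. We prove that on every convex problem, at a solution where the two proximal steps are differentiable, the speed $-\log r(\rho)$ is a Green potential: on any compact range of penalties, it is a positive mixture of the functions $\log|(\rho+\sigma)/(\rho-\sigma)|$. Conversely, every continuous potential is a uniform limit of rescaled speed curves of Lasso problems, and likewise of Group-Lasso, TV-L1 and Sparse Variation problems. We also find the best constant relating the speeds at two penalties in each dimension $q$. As a consequence, on a fixed range, the best guarantee obtainable from $m$ speed measurements of fixed relative precision is a factor $\Theta(1+q/\log m)$ from the optimum. A geometric grid attains it. Against penalties that tolerate a small perturbation, the same grid has a guarantee independent of the dimension.

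***Index Terms*—** ADMM, penalty selection, spectral radius, potential theory, structured sparsity

## 1 Introduction

ADMM [1, 2, 3] converges for every value of its penalty $\rho>0$, but its speed can vary by orders of magnitude with that value. For regression with group-sparse analysis regularizers, Dohmatob, Eickenberg, Thirion and Varoquaux [4] expressed the local rate as the spectral radius $r(\rho)$ of a Jacobian. They closed by proposing to minimize this curve, which they likened to an inverted Mexican hat. The picture of a single well is widespread [5], and several tuning methods use local search [6, 7]. To our knowledge, no general description of the curve was available.

We describe all its possible shapes for problems of the form
$$\underset{(w,z)\in\mathbb R^p\times\mathbb R^q}{\text{minimize}}\ f(w)+h(z)\quad\text{subject to}\quad Kw-z=0, \tag{1}$$
where $f$ and $h$ are closed proper convex functions. Theorem 1 gives a law which every such curve obeys. It also shows that, up to scale and uniform approximation, there is no further restriction, even for the Lasso. Theorem 2 deduces how many trials are needed to tune $\rho$.

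### 1.1 Notation and terminology

Norms are Euclidean for vectors and spectral for matrices. We write $\mathrm{Id}$ for the identity, $\Pi_E$ for the orthogonal projector onto $E$, and $\operatorname{spec}A$ for the spectrum of $A$. The half-plane $\mathbb H=\{\operatorname{Re}\zeta>0\}$ has Green function
$$G(\zeta,\sigma)=\log\left|\frac{\zeta+\sigma}{\zeta-\sigma}\right|$$
with pole at $\sigma>0$. For $\rho>0$ we have $G(\rho,\sigma)=\gamma(\log(\rho/\sigma))$, where $\gamma(t):=\log\coth(|t|/2)$.

Throughout, $I=[\rho_-,\rho_+]$ with $0<\rho_-<\rho_+$. The cone $\mathcal P(I)$ of *potentials* consists of the finite continuous functions on $I$ of the form
$$\phi(\rho)=\int_I G(\rho,\sigma)\,d\nu(\sigma), \tag{2}$$
with $\nu$ a finite nonnegative measure. Lengths $|E|$ and averages $\operatorname{avg}_E$ over sets of penalties refer to the measure $d\rho/\rho$.

### 1.2 The iterates and their speed

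Put
$$J^h_\rho(v)=\operatorname{prox}_{h/\rho}(v),\qquad J^f_\rho(v)=K\operatorname*{argmin}_w\Big\{f(w)+\frac\rho2\|Kw-v\|^2\Big\}.$$
With a scaled multiplier $u$, ADMM reads
$$Kw^+=J^f_\rho(z-u),\qquad z^+=J^h_\rho(Kw^++u),\qquad u^+=u+Kw^+-z^+.$$
After one step, $v=z+u$ determines $(z,u)$ and follows the Douglas–Rachford iteration [2]
$$v^+=T_\rho(v),\qquad T_\rho=\tfrac12\big(\mathrm{Id}+(2J^f_\rho-\mathrm{Id})\circ(2J^h_\rho-\mathrm{Id})\big). \tag{3}$$

**Assumptions.** The minimum defining $J_\rho^f$ is always attained. We fix a primal-dual solution, so that $Kw^*=z^*$, $-K^T\mu^*\in\partial f(w^*)$ and $\mu^*\in\partial h(z^*)$. We assume that it is *regular*: $J_1^h$ is differentiable at $z^*+\mu^*$, and $J^f_1$ is differentiable at $z^*-\mu^*$.

By Lemma 2.1 below, $T_\rho$ then has a Jacobian $M(\rho)$ at its fixed point $z^*+\mu^*/\rho$. Define the *rate* and the *speed* by
$$r(\rho)=\max\{|a|:a\in\operatorname{spec}M(\rho),\ a\ne1\},\qquad g(\rho)=-\log r(\rho),$$
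with $\max\emptyset=0$. We exclude the trivial case $r\equiv0$. Discarding the eigenvalue 1 allows non-unique multipliers, which are typical for total variation. When 1 is not an eigenvalue, $r(\rho)$ is the root-convergence factor of (3) at the fixed point [8, Theorem 10.1.4]. The asymptotic cost of a digit of accuracy is then proportional to $1/g(\rho)$.

### 1.3 Examples: penalized regression

The models in [4] have $f(w)=\frac12\|Xw-y\|^2$ and $h(z)=\lambda\sum_j\|z_j\|$, for a partition of $z$ into blocks.

**Lasso and Group-Lasso.** Here $K=\mathrm{Id}$, with blocks of size one for the Lasso.

**TV-L1 and Sparse Variation.** Here $Kw=(\beta w,(1-\beta)\nabla w)$, where $\nabla$ takes forward differences on a grid and $0\le\beta<1$. At each voxel, the value and the gradient form two blocks for TV-L1 and one block for Sparse Variation. The case $\beta=0$ is isotropic TV.

A solution of these models is regular if $\|\mu_j^*\|<\lambda$ whenever $z_j^*=0$. This is the nondegeneracy condition of [4]. The Jacobian used there has the same nonzero eigenvalues as $M(\rho)$.

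## 2 Our contributions

### 2.1 Preliminaries

The first two lemmas explain why potentials appear. The next two construct regression problems with prescribed behavior.

**Lemma 2.1.** *For all $\rho>0$, the Jacobian exists and equals $\frac12(\mathrm{Id}+\Phi(\rho))$, where $\Phi$ is holomorphic on $\mathbb H$ and $\|\Phi\|\le1$. The eigenvalues of $\Phi(\zeta)$ of modulus one, and their eigenspaces, do not depend on $\zeta$. The resulting extension of $r$ to $\mathbb H$ is either identically zero, or continuous with values in $(0,1)$.*

*Proof.* Let $J_\rho$ be either map. The point $J_\rho(v)$ is the unique $z$ such that $(z,\rho(v-z))$ belongs to a monotone relation independent of $\rho$. This relation is the graph of $\partial h$, or $\{(Kw,\mu):K^T\mu\in\partial f(w)\}$. The map $J_1$ is nonexpansive and is the gradient of a convex function. For $J_1^f$, that function is $\sup_w\{\langle v,Kw\rangle-f(w)-\frac12\|Kw\|^2\}$. Hence the derivative $D$ of $J_1$ at the base point is symmetric, with spectrum in $[0,1]$.

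A displacement $(a,b)$ along the relation from $(z^*,\pm\mu^*)$ satisfies $a=D(a+b)+o(\|a+b\|)$. Put $x=a+b/\rho$. Monotonicity gives $\|a\|,\|b/\rho\|\le\|x\|$, so
$$(\rho D+\mathrm{Id}-D)a=\rho Dx+o(\|x\|).$$
Thus $2J_\rho-\mathrm{Id}$ has derivative
$$C(\rho)=(\rho D-\mathrm{Id}+D)(\rho D+\mathrm{Id}-D)^{-1}, \tag{4}$$
and we set $\Phi=C_fC_h$.

In an orthonormal eigenbasis of $D$, the matrix $C(\zeta)$ is diagonal. Each diagonal entry is either a constant $\pm1$ or has modulus less than one throughout $\mathbb H$. Therefore $\|\Phi\|\le1$, and if $\|\Phi(\zeta)x\|=\|x\|$ for one $\zeta$, then $\Phi(\cdot)x$ is constant. This proves the claim on eigenspaces.

For a contraction, eigenspaces of unimodular eigenvalues are reducing. So $r$ is the spectral radius of the restriction $M_0$ of $M$ to the fixed space $V^\perp$, where $V=\ker(\Phi-\mathrm{Id})$. It is therefore continuous and less than one. If $r$ vanishes somewhere, the eigenspaces of $\Phi$ for $\pm1$ span $\mathbb C^q$, and $r\equiv0$. ∎

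We use two classical facts [9, Chapter 4]. First, the Dirichlet problem is solvable on a domain of the Riemann sphere whose boundary components all contain more than one point. Second, by the Riesz decomposition, a superharmonic function on $\mathbb H$ with greatest harmonic minorant zero is the Green potential of its Riesz measure.

**Lemma 2.2.** *If $u\ge0$ is superharmonic on $\mathbb H$ and $u|_I$ is finite and continuous, then $u|_I\in\mathcal P(I)$. Moreover, $\mathcal P(I)$ is closed under uniform limits.*

*Proof.* For $\phi$ continuous on $I$, let $\hat\phi$ be its continuous extension which is harmonic on $\mathbb H\setminus I$ and zero on $i\mathbb R\cup\{\infty\}$. If $\hat\phi$ is superharmonic on $\mathbb H$, its greatest harmonic minorant is zero and its Riesz measure is carried by $I$. In that case $\phi\in\mathcal P(I)$.

For $\phi=u|_I$, the minimum principle gives $\hat\phi\le u$. At a point of $I$, the circle means of $\hat\phi$ are at most those of $u$, hence at most the common value of the two functions there. So $\hat\phi$ is superharmonic.

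Finally, let $\phi_n\in\mathcal P(I)$ converge uniformly to $\phi$. Formula (2) extends each $\phi_n$ to a nonnegative superharmonic function, so each $\hat\phi_n$ is superharmonic. By the maximum principle, $\hat\phi_n\to\hat\phi$ uniformly, so $\hat\phi$ is superharmonic too. ∎

**Lemma 2.3.** *Let $P,Q$ be real symmetric positive definite matrices of sizes $q_1,q_2\ge 0$, and let $Z\in\mathbb R^{q_1\times q_2}$. There is a Lasso problem with invertible design, whose solution is regular and supported on the first $q_1$ of its $q_1+q_2$ features, such that*
$$M(\rho)=(\mathrm{Id}+S(\rho))^{-1}S(\rho),\qquad S(\rho)=\begin{pmatrix}\rho P&Z\\-Z^T&Q/\rho\end{pmatrix}. \tag{5}$$
*Consequently,*
$$g(\rho)=\min_{s\in\operatorname{spec}S(\rho)}\frac12\log\Big(1+\frac{1+2\operatorname{Re}s}{|s|^2}\Big). \tag{6}$$

*Proof.* Take $\lambda=1$, $w^*=\mu^*=(\mathbf 1,0)$, and
$$X=\begin{pmatrix}P^{-1/2}&P^{-1/2}Z\\0&Q^{1/2}\end{pmatrix},\qquad y=Xw^*+X^{-T}\mu^*.$$
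The optimality and regularity conditions hold. A small error $x=(x_1,x_2)$ in $v$ gives errors $(x_1,0)$ in $z$ and $(0,x_2)$ in $u$. The error $a$ in $w^+$ solves $a+b/\rho=(x_1,-x_2)$, where $b=X^TXa$. Hence
$$x^+=(a_1,-b_2/\rho),\qquad x-x^+=(b_1/\rho,-a_2).$$
The equation $b=X^TXa$ is equivalent to $a_1=Pb_1-Za_2$ and $b_2=Z^Tb_1+Qa_2$. This says $x^+=S(\rho)(x-x^+)$. The eigenvalues $s$ of $S(\rho)$ have positive real part, so (5) follows. The eigenvalues of $M(\rho)$ are then $s/(1+s)$, which gives (6). ∎

Replacing $(P,Q)$ by $(P/\sigma,\sigma Q)$ turns $g(\rho)$ into $g(\rho/\sigma)$.

Call $A(\rho)=\rho P+W$ a *pencil* if $P$ is real symmetric positive semidefinite and $W$ is real skew-symmetric. Write
$$\alpha_A(\rho)=\min\{\operatorname{Re}s:s\in\operatorname{spec}A(\rho)\}.$$

**Lemma 2.4.**

*(a) The functions $\alpha_A$ form a convex cone.*

*(b) Let $A_N(\rho)=\rho\mathbf 1\mathbf 1^T+\Sigma$, where $\Sigma=(\operatorname{sign}(j-i))_{i,j\le N}$. Its eigenvalues are*
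$$s=\frac{1+a}{1-a},\qquad\text{where } a^N=\frac{\rho-1}{\rho+1}. \tag{7}$$
*For $N\ge2$,*
$$\tanh\frac{G(\rho,1)}{2N}\le\alpha_{A_N}(\rho)\le\frac1{\cos^2(\pi/2N)}\tanh\frac{G(\rho,1)}{2N}. \tag{8}$$

*(c) For every pencil $A$ of size $k$, there are Lasso problems as in Lemma 2.3, indexed by $\omega>0$ and with $q_1=q_2=2k$, such that $2\omega^2g_\omega\to1+\alpha_A$ locally uniformly on $(0,\infty)$ as $\omega\to\infty$.*

*Proof.* (a) Nonnegative multiples of pencils are pencils. So is $A\otimes\mathrm{Id}+\mathrm{Id}\otimes A'$, whose eigenvalues are all the pairwise sums of those of $A$ and $A'$.

(b) The determinant $\det(\rho\mathbf 1\mathbf 1^T+\Sigma-s\,\mathrm{Id})$ is affine in $\rho$, and the matrix is triangular for $\rho=\pm1$. The determinant therefore equals
$$\tfrac{1+\rho}2(1-s)^N+\tfrac{1-\rho}2(-1-s)^N,$$
which gives (7). Now $|a|=e^{-G(\rho,1)/N}$ and $\operatorname{Re}s=(1-|a|^2)/|1-a|^2$. Every root has $|1-a|\le1+|a|$. One root has argument within $\pi/N$ of $\pi$, and for it $|1-a|\ge(1+|a|)\cos(\pi/2N)$. This gives (8).

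(c) Define the symmetric matrices
$$\tilde P=\begin{pmatrix}P&0\\0&P\end{pmatrix},\qquad\Theta=\frac12\begin{pmatrix}0&W\\-W&0\end{pmatrix}.$$
Apply Lemma 2.3 with $\tilde P+\omega^{-1}\mathrm{Id}$, $\omega^{-1}\mathrm{Id}$ and $\omega\,\mathrm{Id}+\Theta$ in the roles of $P$, $Q$ and $Z$. Conjugation by the unitary matrix $\frac1{\sqrt2}\begin{pmatrix}\mathrm{Id}&\mathrm{Id}\\ i\,\mathrm{Id}&-i\,\mathrm{Id}\end{pmatrix}$ turns $S(\rho)$ into
$$\begin{pmatrix}i\omega\,\mathrm{Id}+B&\rho\tilde P/2\\ \rho\tilde P/2&-i\omega\,\mathrm{Id}+\bar B\end{pmatrix}+O(1/\omega),\qquad B=\frac\rho2\tilde P+i\Theta.$$
Dividing the last $2k$ rows by $-2i\omega$ shows that
$$(-2i\omega)^{-2k}\det\big(S(\rho)-(i\omega+\xi)\mathrm{Id}\big)\longrightarrow\det(B-\xi\,\mathrm{Id}),$$
locally uniformly in $(\rho,\xi)$. By Hurwitz's theorem, $2k$ eigenvalues of $S(\rho)$ have the form $i\omega+\xi_j+o(1)$, where the $\xi_j$ are the eigenvalues of $B$. The other $2k$ are their conjugates. The same holds along any convergent sequence of positive penalties with positive limit, so the error is locally uniform in $\rho$.

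On vectors $(x,\mp ix)$, the matrix $B$ acts as $\frac12(\rho P\pm W)$, that is, as $\frac12A(\rho)$ and $\frac12A(\rho)^T$. So $\min_j2\operatorname{Re}\xi_j=\alpha_A(\rho)$, and (6) concludes the proof. ∎

### 2.2 Behavior of the rate as the penalty varies

**Theorem 1.** *Let $g$ be the speed of ADMM at a regular solution of problem (1).*

*(a) **Potential law.** For every $I$, we have $g|_I\in\mathcal P(I)$.*

*(b) **Universality.** Conversely, let $\phi\in\mathcal P(I)$ and $\eta>0$. For every sufficiently small $\varepsilon>0$, there is a Lasso problem with invertible design and a regular solution whose speed satisfies*
$$\sup_{\rho\in I}|g(\rho)/\varepsilon-\phi(\rho)|\le\eta.$$
*The same holds for each model of Section 1.3. Thus $\mathcal P(I)$ is exactly the uniform closure of the positive multiples of speed curves, whether these range over all convex problems or over any one of these models.*

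*(c) **Sharp comparison of two penalties.** For $\rho\ne\sigma$,*
$$g(\rho)\le\coth\Big(\frac{G(\rho,\sigma)}{2q}\Big)\,g(\sigma). \tag{9}$$
*For every $q$, $\rho$ and $\sigma$, the constant is the best possible, already for the Lasso.*

*(d) **Deep wells are narrow.** If a measurable set $E\subseteq[\rho e^{-\Delta},\rho e^{\Delta}]$ has length $\ell>0$, then, in every dimension,*
$$\operatorname{avg}_E g\le\frac{1+\gamma(\ell/2)}{\gamma(\Delta)}\,g(\rho). \tag{10}$$

To illustrate (b), take distinct penalties $\rho_i\in I$ and numbers $c_i>0$, finitely many of each. By Lemma 2.2, the function $\sum_ic_i\min\{1,tG(\cdot,\rho_i)\}$ is a potential for every $t>0$, and its value at $\rho_i$ tends to $c_i$ as $t\to0$. So every finite table of relative speeds occurs for the Lasso, to any precision. There can be arbitrarily many wells, of arbitrarily different depths.

Part (d) says that no penalty is much slower than the average of its neighbors. In the range considered there, the penalties at least $L$ times faster than $\rho$ occupy a length $O(e^{-L\gamma(\Delta)})$ as $L\to\infty$.

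**Proof of Theorem 1.**

*Part (a).* The matrix $M_0(\zeta)$ from Lemma 2.1 is holomorphic, so $\log\|M_0(\zeta)^n\|$ is subharmonic for each $n$. The functions $2^{-j}\log\|M_0^{2^j}\|$ decrease to $\log r$, which is therefore subharmonic as well. (This step is Vesentini's theorem [10].) By Lemma 2.1, $g$ is positive, finite and continuous on $\mathbb H$. Lemma 2.2 now applies.

*Part (b), the Lasso.* Write $\phi$ as in (2). The kernels $G_N=2N\tanh(G/2N)$ are continuous on $I\times I$ and increase to $G$. By monotone convergence and Dini's theorem, $\int G_N(\cdot,\sigma)\,d\nu(\sigma)\to\phi$ uniformly on $I$. For fixed $N$, uniform continuity lets us approximate this integral uniformly by a finite sum
$$\psi=\sum_jc_jG_N(\cdot,\sigma_j),\qquad c_j\ge0.$$
By Lemma 2.4(a), some pencil $A$ has $\alpha_A(\rho)=\sum_j2Nc_j\,\alpha_{A_N}(\rho/\sigma_j)$. By (8), $\psi\le\alpha_A\le\psi/\cos^2(\pi/2N)$. We can thus choose $A$ with $|\alpha_A-\phi|\le\eta/4$ on $I$.

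Apply Lemma 2.4(c) to $\Lambda A$ with $\Lambda=4/\eta$, and put $\varepsilon=\Lambda/(2\omega^2)$. Then $g_\omega/\varepsilon$ converges uniformly to $\eta/4+\alpha_A$. For all large $\omega$, it is within $3\eta/4$ of $\phi$.

*Part (b), the other models.* We embed the preceding Lasso, which has $2k$ active and $2k$ inactive features, with $k$ independent of $\omega$. Let $U=\operatorname{Im}K$. For a signal $w^\circ$, let $\mathcal S$ be the coordinate subspace of the blocks on which $z^\circ=Kw^\circ$ is nonzero.

We first choose the size of the model and $w^\circ$ so that $U\cap\mathcal S$ and $U\cap\mathcal S^\perp$ have dimension at least $2k$. For the Group-Lasso this is immediate. On a grid $\{1,\dots,2b\}^d$, take the ramp $w_i^\circ=\max(b-i_1,0)$. Then $K$ maps signals supported in $\{i_1<b\}$ into $\mathcal S$, and signals supported in $\{i_1>b\}$ into $\mathcal S^\perp$. Since $\dim\ker K\le1$, a large $b$ suffices.

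Choose subspaces $E_1\subseteq U\cap\mathcal S$ and $E_2\subseteq U\cap\mathcal S^\perp$ of dimension $2k$, with orthonormal bases. Let $H$ act on $E_1\oplus E_2$ as the Gram matrix of the Lasso, and on its orthogonal complement in $U$ as the identity. Set $\mu_j^*=\lambda z_j^\circ/\|z^\circ_j\|$ on active blocks and $\mu^*_j=0$ elsewhere. For $t>0$, put
$$X=(K^THK+\Pi_{\ker K})^{1/2},\qquad y=tXw^\circ+X^{-1}K^T\mu^*.$$
Then $(tw^\circ,tz^\circ,\mu^*)$ is a regular solution.

In (4), $C_f(\rho)$ equals $(\rho\,\mathrm{Id}-H)(\rho\,\mathrm{Id}+H)^{-1}$ on $U$ and $-\mathrm{Id}$ on $U^\perp$. The matrix $D_h$ vanishes on inactive blocks. On an active block it equals
$$\mathrm{Id}-\frac{\lambda}{\lambda+t\|z_j^\circ\|}\,\Pi_{(z_j^\circ)^\perp}.$$
Hence $C_h\to2\Pi_{\mathcal S}-\mathrm{Id}$ as $t\to\infty$.

The equation $\Phi x=x$ forces $C_hx\in U^\perp$ and then $C_hx=-x$. So $V=U^\perp\cap\mathcal S^\perp$ for all $t$, including the limit, and $r$ converges uniformly on $I$ as $t\to\infty$. In the limit, $E_1\oplus E_2$ reduces $M$ and carries the Jacobian of the Lasso. The remaining part of $M_0$ is independent of $\omega$, and its spectral radius is bounded away from 1 on $I$. Since $g_\omega\to0$, the limiting speed equals $g_\omega$ for large $\omega$. It remains to take $t$ large.

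The last assertion of (b) follows from (a) and the closedness in Lemma 2.2.

*Part (c), the inequality.* The function $\chi(a)=-\log|(1+a)/2|$ is positive and harmonic on the open unit disc. Choose an eigenvalue $a_0\neq 1$ of $\Phi(\sigma)$ with $\chi(a_0)=g(\sigma)$. If $|a_0|=1$, it is also an eigenvalue of $\Phi(\rho)$, and $g(\rho)\le g(\sigma)$.

Otherwise, following the determinant argument of [11, 12], consider
$$F(\zeta)=\frac{\det(\Phi(\zeta)-a_0\mathrm{Id})}{\det(\mathrm{Id}-\bar a_0\Phi(\zeta))}=\prod_{j=1}^q\frac{a_j(\zeta)-a_0}{1-\bar a_0a_j(\zeta)},$$
where the $a_j(\zeta)$ are the eigenvalues of $\Phi(\zeta)$. This function is holomorphic on $\mathbb H$, is bounded by one, and vanishes at $\sigma$. Schwarz's lemma gives $|F(\rho)|\le e^{-G(\rho,\sigma)}$. Some factor therefore has modulus at most $\theta=e^{-G(\rho,\sigma)/q}<1$. Its eigenvalue $a$ lies in the open disc, and Harnack's inequality gives
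$$g(\rho)\le\chi(a)\le\frac{1+\theta}{1-\theta}\,\chi(a_0).$$
This is (9).

*Part (c), sharpness.* Reversing the order of the coordinates of $\mathbb R^q$ fixes $\mathbf 1$ and changes the sign of $\Sigma$. Take an orthonormal basis of vectors that are even under this reversal, followed by vectors that are odd. In this basis, $\Sigma$ is block off-diagonal and $\mathbf 1\mathbf 1^T$ lies in the even block.

If $\sigma>\rho$, take $S(\zeta)=\Lambda A_q(\zeta/\rho)$. If $\sigma<\rho$, put the odd vectors first and take $S(\zeta)=\Lambda A_q(\rho/\zeta)$. Both have the form (5) with $P,Q$ semidefinite, so both are limits of matrices realized by Lemma 2.3. By (7), all eigenvalues of $S(\rho)$ equal $\Lambda$, while $S(\sigma)$ has the eigenvalue $\Lambda c$, where $c=\coth(G(\rho,\sigma)/2q)$. By (6), the supremum of $g(\rho)/g(\sigma)$ over Lasso problems with $q$ features is at least
$$\frac{\log(1+1/\Lambda)}{\log(1+1/(\Lambda c))}.$$
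This tends to $c$ as $\Lambda\to\infty$.

*Part (d).* Use the logarithmic coordinate $t$ centered at $\rho$. By (a) and Tonelli's theorem, it suffices to prove (10) for the functions $t\mapsto\gamma(t-\tau)$. The case $\tau=0$ is trivial, and by symmetry we take $\tau>0$. With $\tau'=\min(\tau,\Delta)$, we claim that
$$\frac{\gamma(t-\tau)}{\gamma(\tau)}\le\frac{\max\{\gamma(\Delta),\gamma(t-\tau')\}}{\gamma(\Delta)}\qquad(|t|<\Delta). \tag{11}$$
For $\tau\le\Delta$, this holds because $\gamma(\tau)\ge\gamma(\Delta)$. For $t\le0$, the left side is at most one. In the remaining case $0<t<\Delta<\tau$, note that $\gamma(x)=2\sum_{j\text{ odd}}e^{-jx}/j$ is log-convex for $x>0$. So $\gamma(\tau-t)/\gamma(\tau)$ is nonincreasing in $\tau$, which proves (11).

The numerator on the right of (11) is nonincreasing in $|t-\tau'|$, and $\ell/2\le\Delta$. Its average over a set of length $\ell$ is therefore at most
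$$\frac2\ell\int_0^{\ell/2}\gamma(t)\,dt=\gamma(\ell/2)+\frac2\ell\int_0^{\ell/2}\frac{t\,dt}{\sinh t}\le\gamma(\ell/2)+1.\qquad∎$$

### 2.3 The cost of tuning

A *tuner* chooses $\rho_1,\dots,\rho_m\in I$ adaptively. Its only information about the problem is an estimate $\hat g_i$ received after each choice, which satisfies
$$\hat g_i\le g(\rho_i)\le(1+\delta)\hat g_i$$
for a fixed $\delta\in(0,1]$. It returns one of the tested penalties, $\hat\rho$; an untested final guess counts as one more trial. Its *loss* is $\max_Ig/g(\hat\rho)$. Put
$$\Delta=\frac{|I|}{2m},\qquad\kappa(q,m)=\coth\frac{\gamma(\Delta)}{2q}.$$
The *grid tuner* tests $\rho_i=\rho_-e^{(2i-1)\Delta}$ and returns the penalty with the largest estimate.

**Theorem 2.**

*(a) **Grid search.** The grid tuner has loss at most $(1+\delta)\kappa(q,m)$ at every regular solution of every problem (1).*

*(b) **Matching lower bound.** Let $q\ge8$. For every deterministic tuner, there are a Lasso problem with $q$ features and valid estimates on which the loss is at least $\delta\kappa(q,m)/24$. For a randomized tuner, a loss of at least $\delta\kappa(q,2m)/24$ can be forced with probability at least $1/2$.*

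*(c) **Robust tuning.** For every interval $E\subseteq I$ of length $\ell>0$, the grid tuner satisfies*
$$\operatorname{avg}_Eg\le(1+\delta)\,\frac{1+\gamma(\ell/2)}{\gamma(\Delta+\ell/2)}\,g(\hat\rho).$$

For fixed $I$ we have $\gamma(\Delta)=\log m+O(1)$, so $\kappa(q,m)\asymp1+q/\log m$ for $m\ge2$. Thus, at fixed precision, guaranteeing a bounded loss takes exponentially many trials in $q$, although only one scalar is being tuned.

By contrast, take a grid of ratio 2 and $\ell=0.02$ in (c). The grid is then within a factor $3.7(1+\delta)$ of any speed that survives a change of about $\pm1\%$ in the penalty, in every dimension.

**Proof of Theorem 2.**

*Parts (a) and (c).* Every grid point has $g(\rho_i)\le(1+\delta)g(\hat\rho)$, and every point of $I$ is within logarithmic distance $\Delta$ of the grid. For (a), apply (9) to a maximizer of $g$ and its nearest grid point. For (c), apply (10) at the grid point nearest to the logarithmic midpoint of $E$, with radius $\Delta+\ell/2$.

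*Part (b).* Let $N=\lfloor q/4\rfloor$, so that $N\ge2$ and $q/N\le11/2$. Write $\kappa=\kappa(q,m)$ and $L=\delta\kappa/12$. By (8) and the concavity of $\tanh$, if $|\log\rho|\ge\Delta$ then
$$0<\alpha_{A_N}(\rho)\le2\tanh\frac{\gamma(\Delta)}{2N}\le\frac{11}\kappa.$$
Also, $\alpha_{A_N}(1)=1$. Apply Lemma 2.4(c) to $LA_N$, with $\omega$ large and $\varepsilon=1/(2\omega^2)$. We obtain a Lasso whose speed $g_0$ satisfies
$$g_0(1)\ge L\varepsilon,\qquad\varepsilon\le g_0(\rho)\le(1+\delta)\varepsilon\quad\text{for }\Delta\le|\log\rho|\le|I|.$$
To reach exactly $q$ features, add at most three decoupled active features of speed $\log(1+1/\rho)$. For large $\omega$ they do not change $g_0$ on $|\log\rho|\le|I|$.

Answer $\varepsilon$ to every trial. Since $m$ open intervals of length $2\Delta$ cannot cover $I$, some $\sigma\in I$ is at logarithmic distance at least $\Delta$ from all the trials. All the answers are valid for the Lasso with speed $g_0(\rho/\sigma)$. On it, the loss is at least $L/(1+\delta)\ge\delta\kappa/24$.

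For a randomized tuner, repeat the construction with $\Delta/2$, and draw $\log\sigma$ uniformly. Answer $\varepsilon$ to every trial at distance at least $\Delta/2$ from $\sigma$, and answer the others exactly. The trials generated by constant answers come within $\Delta/2$ of $\sigma$ with probability at most $m\Delta/|I|=1/2$. Averaging over $\sigma$ gives the required problem. ∎

## 3 Relation to prior work

### 3.1 Closed forms and worst-case bounds

Optimal penalties are known for certain quadratic problems [13], and for worst-case bounds over smooth strongly convex classes [14, 15]. A worst-case bound need not have the shape of the curve of any given problem.

The single-well picture is correct when $D_f$ and $D_h$ commute. By (4), every eigenvalue $a\ne1$ of $M(\rho)$ then satisfies $a/(1-a)=c\rho+c'/\rho$ for some $c,c'\ge0$. So $r/(1-r)$ is convex in $\log\rho$. The kernel $G$ is classical in the commuting theory of alternating direction methods [16]. Theorem 1 needs no commutativity.

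### 3.2 Local rates and numerical tuning

Local linear convergence at a fixed penalty is studied in [4, 17, 18], and recently for conic programs in [19]. For two subspaces, the rate is the cosine of the Friedrichs angle [20], which gives the constant speed curves.

Lorenz and Tran-Dinh [5] describe the belief in a "sweet spot" and see little hope of minimizing the spectral radius explicitly. Song et al. [6] apply numerical gradient descent in $\rho$. Fercoq [7] performs local search on measured rates for the primal-dual hybrid gradient method. Theorem 1(b) shows that a locally optimal ADMM penalty can be arbitrarily far from optimal. Theorem 2(b) concerns tuners that see only speed estimates, and does not restrict methods that inspect the design or the iterates.

### 3.3 Potential theory and damping

The analytic tools above are classical. The subharmonicity of the logarithm of the spectral radius is due to Vesentini [10]. Schwarz lemmas with exponent $1/q$ for eigenvalues appear in [11, 12]. Spectral curves of matrix inner functions such as $\Phi$ are studied in [21].

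The pencil $A_N$ is modeled on a string damped at one end [22]. The coalescence of eigenvalues at an optimal parameter is familiar in stability optimization [23]. Our contributions are the resulting law for ADMM, its converse within regression models, the sharpness of (9) for the Lasso, and the tuning bounds.

**Comparison with [4].** We take the setting and the question from [4], but use none of its estimates. In particular, a Lasso with a single, active feature has $r(\rho)=\rho/(\rho+\|X\|^2)$ by (5). So the finite termination for large $\rho$ stated in [4, Theorem 1(c3)] does not hold as written.

## 4 Worked examples and results

The following examples are solved analytically; no numerical experiments are reported.

**Two features, two wells.** Take $P=Q=1$ and $Z=\omega>0$ in Lemma 2.3. When $|\rho-1/\rho|\le2\omega$, the two eigenvalues are conjugate, and
$$r(\rho)^2=\frac{1+\omega^2}{2+\omega^2+\rho+1/\rho}.$$
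Since $\det X^TX=1$, the geometric mean of the extreme eigenvalues of $X^TX$ is $\rho=1$. This standard choice [13, 14] is a strict local *maximum* of $r$. For large $\omega$, its speed is about $3/(2\omega^2)$, against about $1/\omega$ at $\rho=2\omega$.

**A fused Lasso whose speed tends to the Green function.** Consider
$$\tfrac12(w_1-y)^2+\lambda_1\|w\|_1+\lambda_2\|\nabla w\|_1$$
on a path of $p$ points, with $Kw=(w,\nabla w)\in\mathbb R^{2p-1}$ and $y,\lambda_2>p\lambda_1>0$. The solution is the constant $y-p\lambda_1$. It is regular, because the multipliers of the differences have moduli $(p-j)\lambda_1<\lambda_2$. We claim that
$$\lim_{p\to\infty}2p\,g(\rho)=\log\left|\frac{\rho+1}{\rho-1}\right|\qquad(\rho>0), \tag{12}$$
with the value $+\infty$ at $\rho=1$.

Linearizing the iteration gives
$$M(\rho)^{-1}-\mathrm{Id}=\begin{pmatrix}e_1e_1^T/\rho&\nabla^T\\-\nabla&0\end{pmatrix}.$$
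This matrix is invertible. Its eigenvalues $\xi$ have nonnegative real part and are characterized by
$$(\xi^2\mathrm{Id}-\xi e_1e_1^T/\rho+\nabla^T\nabla)x=0,\qquad x\ne0.$$
For small $\xi$, write $\xi=2\sinh(\theta/2)$ with $\theta$ small. Rows $2,\dots,p$ force $x_j\propto\cosh((p-j+\frac12)\theta)$, and the first row becomes
$$e^{2p\theta}(\rho-e^{-\theta/2})=\rho+e^{\theta/2}. \tag{13}$$

For $\rho\ne1$, Hurwitz's theorem gives roots with $2p\theta$ tending to a logarithm of $(\rho+1)/(\rho-1)$. This proves the upper bound in (12).

Conversely, suppose that $pg(\rho)$ is bounded along a subsequence. The slowest eigenvalue satisfies $e^{2g}=1+2\operatorname{Re}\xi+|\xi|^2$, so $\xi\to0$. Then (13) gives $2p\operatorname{Re}\theta\to G(\rho,1)$. Since $g\ge\frac12\log(1+2\operatorname{Re}\xi)$ and $\operatorname{Re}\xi\sim\operatorname{Re}\theta$, the lower bound follows. Narrow wells of unbounded relative depth thus occur with the ordinary difference operator and a single observation.

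**The extremal well at finite accuracy.** Consider the limiting matrix $S(\rho)=\Lambda A_q(1)$ in the proof of Theorem 1(c). We have $A_q(1)=(\mathrm{Id}+R)(\mathrm{Id}-R)^{-1}$, where $R$ is the nilpotent shift. A diagonal similarity of condition number $3^{q-1}$ replaces $R$ by $R/3$, and the symmetric part of $(\mathrm{Id}-R/3)(\mathrm{Id}+R/3)^{-1}$ is at least $\frac12\mathrm{Id}$. Hence
$$\|M(\rho)^n\|\le3^{q-1}\big(1+1/(2\Lambda)\big)^{-n}.$$
On the other hand, $\|M(\sigma)^n\|\ge r(\sigma)^n$. As $\Lambda\to\infty$, at least a quarter of the factor in (9) therefore appears in the worst-case iteration counts at relative tolerance $3^{-q}$.

## 5 Concluding remarks

Up to scale and uniform limits, the speed curves of ADMM are exactly the Green potentials, and the Lasso already produces all of them. The rate can have any number of wells, but a well much deeper than its surroundings must be exponentially narrow. This makes the optimal penalty expensive to find by trials, while a coarse geometric grid competes with every robust choice.

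The proofs of Theorem 1(a) and (d) also apply to $-\log\|M_0(\rho)^n\|$ for each finite horizon $n$. We have not treated solutions at which the proximal steps fail to be differentiable. Nor have we described the curves attainable at a prescribed absolute speed, since the converse uses slowly converging problems.

## 6 References

[1] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Comput. Math. Appl.*, vol. 2, 1976.

[2] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, 1992.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[4] E. Dohmatob, M. Eickenberg, B. Thirion, and G. Varoquaux, "Local Q-linear convergence and finite-time active set identification of ADMM on a class of penalized regression problems," in *ICASSP*, 2016.

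[5] D. A. Lorenz and Q. Tran-Dinh, "Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence," arXiv:1801.03765, 2018.

[6] J. Song, W. Lu, Y. Lei, Y. Tang, Z. Pan, and J. Duan, "Optimizing ADMM and over-relaxed ADMM parameters for linear quadratic problems," arXiv:2401.00657, 2024.

[7] O. Fercoq, "Monitoring the convergence speed of PDHG to find better primal and dual step sizes," arXiv:2403.19202, 2024.

[8] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[9] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[10] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital. (4)*, vol. 1, 1968.

[11] A. Nokrane and T. Ransford, "Schwarz's lemma for algebroid multifunctions," *Complex Variables Theory Appl.*, vol. 45, 2001.

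[12] G. Bharali, "Some new observations on interpolation in the spectral unit ball," *Integral Equations Operator Theory*, vol. 59, 2007.

[13] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson, "Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[14] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[15] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, "A general analysis of the convergence of ADMM," in *ICML*, 2015.

[16] E. Wachspress, *The ADI Model Problem*, Springer, 2013.

[17] D. Boley, "Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs," *SIAM J. Optim.*, vol. 23, 2013.

[18] J. Liang, J. Fadili, and G. Peyré, "Local convergence properties of Douglas–Rachford and alternating direction method of multipliers," *J. Optim. Theory Appl.*, vol. 172, 2017.

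[19] L. Ding, H. Lu, and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054, 2026.

[20] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, 2014.

[21] J. Agler and J. E. McCarthy, "Distinguished varieties," *Acta Math.*, vol. 194, 2005.

[22] S. Cox and E. Zuazua, "The rate at which energy decays in a string damped at one end," *Indiana Univ. Math. J.*, vol. 44, 1995.

[23] J. V. Burke, A. S. Lewis, and M. L. Overton, "Optimal stability and eigenvalue multiplicity," *Found. Comput. Math.*, vol. 1, 2001.
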